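# Counting Sinusoids in Sign-Symmetric Noise of Varying Strength: A Quadratic Penalty and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—The number of sinusoids in $n$ noisy samples is usually estimated by Gaussian likelihood with a penalty linear in the model order $k$. One may minimize this criterion, or stop at the first insignificant sinusoid. We determine what each rule requires when the noise level varies in time. The signal is a fixed sum of sinusoids. The noise has a law invariant under sign changes of individual samples, has energy $o(n^2/\ln n)$, and is otherwise arbitrary. We prove that a fixed number $m$ of superfluous sinusoids raises the log-likelihood by at most $(m^2+o(1))\ln n$ in probability. The constant $m^2$ is best possible, even for independent Gaussian noise. Hence the minimal penalty for minimization over a bounded range of orders is $k^2\ln n$. In contrast, the stopping rule of Nadler and Kontorovich needs no change in its $\ln n$ and $\ln\ln n$ terms. At nominal level $\alpha$, its worst asymptotic false alarm probability is $\sqrt\alpha$, up to powers of $\ln(1/\alpha)$. The proof also yields the sharp Nikolskii inequality $\|p\|_\infty\le m\|p\|_2$ on $[0,1]$ for sums of $m$ exponentials with real frequencies.**

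***Index Terms*—sinusoids in noise, model selection, heteroscedastic noise, periodogram, exponential sums.**

## I. INTRODUCTION

Deciding how many sinusoids a noisy record contains is a classical problem of time series analysis. Let $\ell_k$ be the maximal Gaussian log-likelihood with $k$ sinusoids. The standard criterion is $-\ell_k+kC_n$, where $C_n=\frac32\ln n$ for the minimum description length (MDL) rule and $C_n=\frac52\ln n$ for the maximum a posteriori (MAP) rule [2], [3]. Using extreme value theory (EVT), Nadler and Kontorovich [1] proposed

$$C_n(\alpha)=\ln n+\tfrac12\ln\ln n+\tfrac12\ln\frac{\pi}{3\alpha^2},\tag{1}$$

where $\alpha$ is a nominal false alarm probability.

They describe their estimator in two ways: as the minimizer of the criterion, and as a sequence of tests that stops when the next sinusoid gains less than $C_n$. They also argue that (1) remains suitable for non-Gaussian noise of unknown, constant variance.

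In this paper we ask what happens when the variance is not constant. The two descriptions then lead to very different estimators. Several sinusoids with nearly equal frequencies can jointly concentrate on the noisiest part of the record, which a single sinusoid cannot do. As a result, the minimizer needs a penalty quadratic in $k$, while the stopping rule needs only a larger additive constant.

Section II formulates the problem and reviews earlier work. Section III presents the results, and Section IV applies them to specific penalties. Section V concludes, and the longer proofs are in the appendix.

## II. PENALIZED LIKELIHOOD UNDER A VARYING NOISE LEVEL

### A. Problem Formulation

We observe $\mathbf x=\mu+\xi\in\mathbb R^n$, where

$$\mu_t=\sum_{j=1}^K A_j\sin(\omega_jt+\phi_j),\qquad t=1,\dots,n.$$

The order $K\ge0$, the nonzero amplitudes, the phases and the distinct frequencies $\omega_j\in(0,\pi)$ do not depend on $n$. The law of the noise may depend on $n$. We call the noise *admissible* if:

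(N1) $\xi\ne0$ almost surely, and changing the sign of any one coordinate preserves its law.

(N2) $\|\xi\|^2\ln n/n^2\to0$ in probability. This is required only when $K\ge1$.

By (N1), the signs are independent and uniform given the magnitudes $|\xi_t|$. Examples include independent symmetric noise with any variance profile, and standard GARCH noise with symmetric innovations. Condition (N2) keeps the true sinusoids detectable.

Let $R_k$ be the infimum of $\|\mathbf x-\nu\|^2$ over sums $\nu$ of $k$ sinusoids with unrestricted parameters. With the variance unknown, as in [1, Sec. III-D], we may take

$$\ell_k=-\tfrac n2\ln R_k,\qquad G_k=\ell_{k+1}-\ell_k .$$

The two estimators are

$$\hat k_{\min}=\arg\min_{0\le k\le k_{\max}}\{-\ell_k+\mathrm{pen}(k)\},\qquad \hat k_{\rm stop}=\min\{k:G_k\le C_n\},$$

where $k_{\max}\ge K$ is fixed.

### B. Previous and Related Work

In stationary white noise, a linear penalty $ck\ln n$ with $c>1$ gives a consistent estimator; see [4] and the discussion in [1]. Such results rest on the maximum of the periodogram. For standard white Gaussian noise $g$, Turkman and Walker [5] showed that

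$$\frac1n\max_\omega\Big|\sum_{t=1}^n g_te^{i\omega t}\Big|^2-\ln n-\tfrac12\ln\ln n\tag{2}$$

converges in distribution to a shifted Gumbel law. At the Fourier frequencies, corresponding results are known for non-Gaussian i.i.d. noise and for stationary processes [6]–[8]. Detection and estimation without frequency separation are treated in [9], [10], for Gaussian noise of constant variance.

For unequal variances, the classical tool is the Salem–Zygmund inequality [11]. Its usual proof bounds the normalized periodogram by $(2+o(1))\ln n$. For equal weights, Halász [12] showed that the correct constant is $1$. The factor two is too large to decide whether (1), or even MDL, remains valid.

We also need the best constant in $\|p\|_\infty\le\Lambda_m\|p\|_2$, for sums of $m$ exponentials with real frequencies on $[0,1]$. Kós [13] proved $\Lambda_m\le2m$. The best bounds known to us, $m\le\Lambda_m\le\pi m/2$, appear in Erdélyi [14]. Proposition 2 below closes this gap.

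## III. MAIN RESULTS

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to functions on $[0,1]$. The letters $c,C$ denote positive constants that may change from line to line.

### A. Over-fitting by Several Sinusoids

**Theorem 1:** *Fix the signal and an integer $m\ge1$.*

*(i) For every admissible noise,*
$$\ell_{K+m}-\ell_K\le(m^2+o_P(1))\ln n .$$

*(ii) Fix $0<\beta<1$. Let the $\xi_t$ be independent centered Gaussians, with variance $\beta^{-3}$ for $t\le\beta n$ and variance $1$ afterwards. With probability tending to one,*
$$\ell_{K+m}-\ell_K\ge(m^2-B_m\beta)\ln n,$$
*where $B_m$ depends only on $m$.*

The proof is in Appendices B and C. To see where $m^2$ comes from, consider $m$ sinusoids with frequencies within $O(1/n)$ of $\omega$. Their sum has the form $\mathrm{Re}[p(t/n)e^{i\omega t}]$, with a slowly varying envelope $p$. We show that searching over $\omega$ gains at most about $\ln n\cdot\|p\|_\infty^2/\|p\|_2^2$. This value is approached when the noise is concentrated where $|p|$ is largest. The next two propositions give the sharp form of each factor.

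### B. The Maximum of a Weighted Periodogram

**Proposition 1:** *Let $a_1,\dots,a_n\in\mathbb C$ satisfy $\sum|a_t|^2=1$, and let $\varepsilon_t$ be independent uniform signs. If $x\ge1$ and $\eta=n\sqrt x\,e^{-x}\le1$, then*

$$\Pr\Big[\max_\omega\Big|\sum_{t=1}^n\varepsilon_ta_te^{i\omega t}\Big|^2\ge x\Big]\le C\sqrt\eta\,\ln\frac e\eta,$$

*where $C$ is an absolute constant.*

A union bound cannot give this. At a single frequency the sum may be real, and its tail may then decay like $e^{-x/2}$ rather than $e^{-x}$. In Appendix A we instead compare the associated field over frequency and phase with a sum of two stationary fields, using a change of variables due to Ginibre [15].

### C. The Concentration of an Exponential Sum

**Proposition 2:** *If $p(t)=\sum_{j=1}^m b_je^{i\lambda_jt}$ with $b_j\in\mathbb C$ and $\lambda_j\in\mathbb R$, then $\|p\|_\infty\le m\|p\|_2$. The constant $m$ is best possible.*

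*Proof:* It suffices to prove the bound at the endpoints. For an interior point $t$, rescaling then gives $t|p(t)|^2\le m^2\int_0^t|p|^2$ and $(1-t)|p(t)|^2\le m^2\int_t^1|p|^2$, and we add these.

For $\lambda\in\mathbb R^m$, let $U\subset L^2[-\frac12,\frac12]$ be the solution space of $\prod_j(D-i\lambda_j)p=0$, where $D=d/dt$. The fundamental solutions are analytic in $\lambda$. Hence the reproducing kernel $\mathcal K(s,t)$ of $U$ is smooth in $\lambda$, even where frequencies coincide. Set

$$u=\mathcal K(\tfrac12,\tfrac12),\qquad v=\mathcal K(\tfrac12,-\tfrac12),\qquad\partial_j=\partial/\partial\lambda_j.$$

The reflection $p(t)\mapsto\overline{p(-t)}$ preserves $U$. Thus $u$ is the largest value of $|p|^2$ at either endpoint over unit vectors $p\in U$, and we must show $u\le m^2$. We use three identities, of a type familiar from the theory of the sine kernel [16]:

$$\sum_j\partial_jv=iv,\qquad u=|v|^2+\sum_j\lambda_j\partial_ju,\qquad|\partial_jv|^2=1+(\partial_ju)^2.\tag{3}$$

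For the first, adding $a$ to every $\lambda_j$ multiplies $\mathcal K(s,t)$ by $e^{ia(s-t)}$.

For the second, replace the interval by $[-\frac12,T-\frac12]$. The diagonal value of the kernel at the left endpoint becomes $u(T\lambda)/T$. Differentiating the inverse Gram matrix shows that its derivative at $T=1$ is $-|v|^2$.

For the third, we may assume by continuity that the $\lambda_j$ are distinct. Let $e_j=e^{i\lambda_jt}$, and let $\{f_j\}$ be the dual basis of $U$. Let $r_j$ be the component of $ite_j$ orthogonal to $U$. Differentiating the orthogonal projection onto $U$ gives

$$\partial_j\mathcal K(s,t)=r_j(s)\overline{f_j(t)}+f_j(s)\overline{r_j(t)}.$$

The reflection fixes every $e_l$ and also $ite_j$, so it fixes $f_j$ and $r_j$. With $r=r_j(\frac12)$ and $f=f_j(\frac12)$ we obtain

$$\partial_ju=2\,\mathrm{Re}(r\bar f),\qquad\partial_jv=2rf.$$

Now $r_j$ is orthogonal to both $f_j$ and $f_j'$, so

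$$2i\,\mathrm{Im}(r\bar f)=\int(r_j\bar f_j)'=\int\big((D-i\lambda_j)r_j\big)\bar f_j=i.$$

The last step holds because $(D-i\lambda_j)(ite_j)=ie_j$, while $(D-i\lambda_j)U$ is orthogonal to $f_j$. This proves (3).

At any critical point of $u$, the identities give

$$u=|v|^2\le\Big(\sum_j|\partial_jv|\Big)^2=m^2.$$

We finish by induction on $m$. Take a sequence along which $u$ tends to its supremum and every difference $\lambda_j-\lambda_l$ converges in $[-\infty,\infty]$. If all these limits are finite, translation invariance shows that the supremum is attained, hence at a critical point.

Otherwise the frequencies split into receding groups of sizes $m_g<m$. After demodulation, each group has an orthonormal basis that converges uniformly. By the Riemann–Lebesgue lemma, the Gram matrix of the union of the groups' bases tends to the identity. Therefore $\sup u\le\sum m_g^2\le m^2$.

For sharpness, let $P_l$ be the Legendre polynomials and put

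$$p_*(t)=\frac1m\sum_{l<m}(2l+1)P_l(1-2t).\tag{4}$$

Then $\|p_*\|_2=1$ and $p_*(0)=m$. By finite differences in the frequency, $p_*$ is a uniform limit of sums of $m$ exponentials. □

### D. The False Alarm Probability of the Stopping Rule

The stopping rule examines only one additional sinusoid at a time. Define

$$M_n=\max_\omega\Big|\sum_t\xi_te^{i\omega t}\Big|^2\Big/\|\xi\|^2 .$$

The following lemma is proved in Appendix B.

**Lemma 1:** *For a fixed signal and admissible noise, $G_j/\ln n\to\infty$ in probability for each $j<K$, and*

$$G_K\le\max\{M_n,\tfrac12\ln n\}+o_P(1).$$

**Theorem 2:** *Let $0<\alpha\le\frac12$ and $C_n=C_n(\alpha)$. The following hold with absolute constants $c,C$.*

*(i) For every fixed signal and admissible noise,*
$$\limsup_{n\to\infty}\Pr[\hat k_{\rm stop}\ne K]\le C\sqrt\alpha\,\ln(1/\alpha).$$

*(ii) For $K=0$ there is independent centered Gaussian noise, with variances depending on $n$ and $\alpha$, such that*
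$$\liminf_{n\to\infty}\Pr[\hat k_{\rm stop}>0]\ge c\sqrt\alpha\,\ln^{-7/2}(1/\alpha).$$

*Proof of (i):* By Lemma 1, the error probability is at most $\Pr[M_n\ge C_n-1]+o(1)$. Condition on the magnitudes $|\xi_t|$ and apply Proposition 1 with $x=C_n-1$. Then $\eta\to e\alpha\sqrt{3/\pi}$. If this limit is at least one, the claim holds trivially for large $C$. □

Part (ii) is proved in Appendix C. The noise there is white except for a short train of strong pulses.

## IV. PERFORMANCE OF SPECIFIC PENALTY TERMS

### A. Minimization over Model Orders

**Corollary:** *Fix $k_{\max}$, and let $\mathrm{pen}(k)=(d_k+o(1))\ln n$ with $d_0=0$. Suppose that*

$$d_k-d_j>(k-j)^2\qquad\text{for all }0\le j<k\le k_{\max}.$$

*Then $\Pr[\hat k_{\min}=K]\to1$ for every fixed signal with $K\le k_{\max}$ and every admissible noise. Conversely, suppose that $d_k-d_K<(k-K)^2$ for some $K<k\le k_{\max}$. Then $\Pr[\hat k_{\min}>K]\to1$ for the noise of Theorem 1(ii) with $\beta$ small.*

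*Proof:* Lemma 1 excludes the orders below $K$. Theorem 1 compares $K$ with each larger order. □

Consistency over this class therefore requires $d_k\ge k^2$. In the other direction, $(1+\epsilon)k^2\ln n$ is a consistent penalty for every $\epsilon>0$, because $k^2-j^2\ge(k-j)^2$.

A linear penalty $ck\ln n$ fails as soon as $k_{\max}-K>c$. The EVT and MDL penalties thus fail when $k_{\max}\ge K+2$, and MAP fails when $k_{\max}\ge K+3$.

### B. Stopping at the First Insignificant Sinusoid

By Lemma 1 and Proposition 1, $\hat k_{\rm stop}$ is consistent for every fixed signal and admissible noise whenever

$$C_n=O(\ln n)\qquad\text{and}\qquad C_n-\ln n-\tfrac12\ln\ln n\to\infty.$$

This covers the MDL and MAP thresholds. To guarantee asymptotic level $\alpha$, Theorem 2(i) shows that it suffices to use

$$C_n=\ln n+\tfrac12\ln\ln n+2\ln\tfrac1\alpha+2\ln\ln\tfrac1\alpha+C.$$

By Theorem 2(ii), the coefficient $2$ of $\ln(1/\alpha)$ cannot be lowered. In (1) this coefficient is $1$.

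## V. SUMMARY AND DISCUSSION

For sign-symmetric noise of varying strength, the choice between minimizing and stopping matters more than the choice among the usual penalties. Minimization needs the penalty $k^2\ln n$. Stopping needs only a change in the constant term of (1).

Symmetry cannot be replaced by independence and zero mean. Let $\xi_t$ equal $\sin t$ with probability $1-n^{-2}$, and $-(n^2-1)\sin t$ otherwise. This noise is centered, yet with high probability it is itself a sinusoid.

Our results concern fixed signals and fixed orders. We have not determined the second-order term in Theorem 1 for $m\ge2$, nor the exact power of $\ln(1/\alpha)$ in Theorem 2. The absolute constants are not optimized, so the results do not provide numerical thresholds for short records.

## APPENDIX

### A. Proof of Proposition 1

We may assume that $x$ exceeds a large absolute constant, since otherwise $\eta$ is bounded below. Write $\theta=(\omega,\phi)$ and $\theta_t=\omega t+\phi$. Integrals over $\theta$ use the uniform probability measure on the torus. Put

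$$b_t=2\sqrt x|a_t|,\qquad q_t=b_t^2/8,\qquad\varphi_t=\arg a_t,$$

$$H(\theta)=\sum_t\varepsilon_tb_t\cos(\theta_t+\varphi_t).$$

Then $\sum q_t=x/2$, and the event in question is $\mathcal A=\{\max H\ge2x\}$.

Let $\delta>0$ be a small absolute constant and let $\frac12-\delta\le s<\frac12$. Define

$$\chi(y)=\frac1{1+\delta^2y^2},\qquad\psi(y)=e^y\chi(y),\qquad\Phi(H)=\Big(\int\psi(H-2x)\,d\theta\Big)^s.$$

On $\mathcal A$, Bernstein's inequality gives $H\ge2x-1$ throughout the region $n|\Delta\omega|+|\Delta\phi|\le x^{-1/2}$ around a maximum. Since $\psi$ is increasing,

$$\Pr[\mathcal A]\le C(nx)^s\,\mathbb E\Phi(H).\tag{5}$$

We bound $\mathbb E\Phi(H)$ by replacing the signs one at a time, as in Lindeberg's method.

*Step 1: Differential inequalities.* Let $f(y)=\Phi(H_0+yg)$, where $H_0$ and $g$ are continuous and $|g|\le1$. We claim that, with $\kappa^2=\frac12+C\delta$,

$$f''\ge0,\qquad f''''\ge-\kappa^2f'',\qquad|f'|\le s(1+\delta)f,\qquad|f''''|\le Cf.\tag{6}$$

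The last two follow from $|\psi'/\psi|\le1+\delta$ and $\psi^{(j)}/\psi=1+O(\delta)$ for $j\le4$.

For the first two, let $\langle\cdot\rangle$ denote the average with weight proportional to $\psi(H_0+yg-2x)$. The function $F=f^{1/s}$ satisfies

$$F^{(j)}/F=\langle g^j\rangle+O(\delta)\langle|g|^j\rangle.$$

Any product of moments of $|g|$ of total degree at least two is at most $\langle g^2\rangle$. Put $a=\langle g\rangle$, $\tilde g=g-a$ and $d=\langle\tilde g^2\rangle\le1$. Differentiation gives, up to errors $O(\delta)\langle g^2\rangle$,

$$\frac{f''}f=\frac d2+\frac{a^2}4,\qquad\frac{f''''}f=\frac12\big\langle(\tilde g^2-d+a\tilde g)^2\big\rangle-\frac{d^2}4+\frac{a^2d}4+\frac{a^4}{16}.$$

The first expression is at least $\max\{d/2,\langle g^2\rangle/4\}$, and the second is at least $-d/4$. This proves (6).

*Step 2: Replacing a sign by a uniform phase.* Let $0<b\le2$, $q=b^2/8$ and $r^2=4q+(1-\tau)q^2$, where $\tau>0$ is a small absolute constant. Let $X=2r\cos U$, with $U$ a uniform angle. We claim that

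$$\mathbb Ef(b\varepsilon)\le\mathbb Ef(X).\tag{7}$$

We may symmetrize $f$ and assume it is even. Then

$$\mathbb Ef(X)-f(b)=\int_0^\infty f''(y)Q(y)\,dy,\qquad Q(y)=\mathbb E(|X|-y)_+-(b-y)_+.$$

The function $Q$ is nondecreasing on $[0,b]$, nonnegative beyond $b$, and zero beyond $3$. So for some $y_0\in[0,b]$ it is nonpositive before $y_0$ and nonnegative after it.

By (6), $f'''\cos\kappa y+\kappa f''\sin\kappa y$ is nondecreasing on $[0,\pi/(2\kappa))$, and it vanishes at zero. Hence $f''(y)/\cos\kappa y$ is nondecreasing on this interval, which contains $y_0$. On $[\pi/(2\kappa),3]$ we have $f''\ge0\ge\cos\kappa y$. With $\Lambda=f''(y_0)/\cos\kappa y_0\ge0$, it follows that

$$\int f''Q\ge\Lambda\int Q(y)\cos\kappa y\,dy=\frac{\Lambda}{\kappa^2}\big(\cos\kappa b-J_0(2\kappa r)\big),$$

where $J_0$ is the Bessel function.

To check the sign, first take $\kappa^2=\frac12$ and $\tau=0$. Put $w=q+q^2/4\le\frac98q$. The alternating series give

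$$\cos\kappa b\ge1-2q+\tfrac23q^2-\tfrac4{45}q^3,\qquad J_0(2\kappa r)\le1-2w+w^2-\tfrac29w^3+\tfrac1{36}w^4.$$

Therefore, for $q\le\frac12$,

$$\frac{\cos\kappa b-J_0(2\kappa r)}{q^2}\ge\frac16-\frac{11}{30}q+\frac{q^2}{17}+\frac{q^3}{24}\ge\frac1{400}.$$

The left side extends continuously to $q=0$, jointly in $(q,\kappa,\tau)$. It thus remains positive for small $\tau$ and $\delta$, which proves (7). Fix such a $\tau$, and require also that $\delta^2\le\tau/40$.

We shall need the bound

$$\ln\mathbb Ee^{r\cos U}=\ln I_0(r)\le\sqrt{4+r^2}-2\le q-\tau q^2/5.\tag{8}$$

It follows by integrating the known inequality $I_0'/I_0\le r/\sqrt{4+r^2}$ [17]. Indeed, $I_0'/I_0$ solves $\varrho'=1-\varrho/r-\varrho^2$, and the right side of that inequality is a supersolution.

*Step 3: Replacing all signs.* For each $t$ we choose a rotation-invariant complex random variable $z_t$ and a number $\lambda_t$ such that every $f$ from Step 1 satisfies

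$$\mathbb Ef(b_t\varepsilon_t)\le e^{2s\lambda_t}\,\mathbb Ef(2\,\mathrm{Re}\,z_t).$$

Call $\lambda_t+\ln\mathbb Ee^{\mathrm{Re}\,z_t}$ the *cost* of this choice. There are three options.

(a) If $q_t\le\frac12$, take $z_t=re^{iU}$ as in Step 2 and $\lambda_t=0$. By (8), the cost is at most $q_t-\tau q_t^2/5$.

(b) If $q_t>\frac12$, take the variable used in (a) for $b=2$. By (6) we may take $\lambda_t=(1+\delta)(b_t-2)/2$. The cost is at most
$$q_t-\frac\tau{20}-\frac{(b_t-2)^2}{16}+\delta^2\le(1-c)q_t.$$

(c) If $q_t\le\frac12$, we may instead take $z_t$ Gaussian, with $\mathrm{Var}(2\,\mathrm{Re}\,z_t)=b_t^2$. By Taylor's theorem and (6), the two expectations differ by at most $Cq_t^2f(0)$. By convexity, $f(0)\le\mathbb Ef(2\,\mathrm{Re}\,z_t)$. The cost is at most $q_t+Cq_t^2$.

Let $\Gamma$ denote the total cost. We distinguish two cases.

*Case I: the indices with $q_t>\frac12$ carry at least half of $\sum q_t$.* Using (a) and (b) gives $\Gamma\le(\frac12-c)x$.

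*Case II: they carry less than half.* List the other indices in decreasing order of $q_t$, and let $B$ consist of the $L$th, the $2L$th, and so on. Then $B$ carries at most a fraction $1/L$ of the sum of $q_t^2$ over the list. Use (c) on $B$, and (a) or (b) elsewhere. For a large absolute constant $L$ this gives

$$\Gamma\le\frac x2,\qquad V:=2\sum_{t\in B}q_t\ge\frac{x}{2L}-1\ge cx.$$

*Step 4: Doubling the variables.* Take the $z_t$ independent, and put $Y^\pm(\theta)=\mathrm{Re}\sum_tz_te^{i(\theta_t\pm\varphi_t)}$. For any point $\zeta$ of the torus,

$$Y^+(\zeta+\theta)+Y^-(\zeta-\theta)=\sum_t2\,\mathrm{Re}(z_te^{i\zeta_t})\cos(\theta_t+\varphi_t).$$

By rotation invariance, for each $\zeta$ this has the law of $H$ after the replacements. Also, the map $(\zeta,\theta)\mapsto(\zeta+\theta,\zeta-\theta)$ preserves the uniform measure.

Let $w^\pm=e^{Y^\pm}/\mathbb Ee^{Y^\pm}$ and $W^\pm=\int w^\pm$, so that $\mathbb EW^\pm=1$. Averaging over $\zeta$ and using the concavity of $y^s$, we get

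$$\mathbb E\Phi(H)\le e^{2s(\Gamma-x)}\,\mathbb EN^s,\tag{9}$$

where

$$N=\iint w^+(\theta')\,w^-(\theta)\,\chi\big(Y^+(\theta')+Y^-(\theta)-2x\big)\,d\theta'd\theta.$$

Since $N\le W^+W^-$, the Cauchy–Schwarz inequality gives $\mathbb EN^s\le1$. This suffices in Case I.

*Step 5: A further gain in Case II.* We claim that for every $T>0$,

$$\mathbb E[N\,\mathbf 1\{W^-\le T\}]\le CT/\sqrt V.\tag{10}$$

By joint stationarity of $Y^\pm$, we may set $\theta'=0$. Let $y\sim\mathcal N(0,V)$ be the contribution of $B$ to $Y^+(0)$. Gaussian regression gives

$$Y^+(0)=y+Y',\qquad Y^-(\theta)=\rho(\theta)y+Y''(\theta),$$

where $|\rho|\le1$ and $(Y',Y'')$ is independent of $y$. The factor $w^+(0)$ is $e^{y-V/2}$ times a function of $Y'$ with mean one. Multiplying the density of $y$ by $e^{y-V/2}$ gives a density bounded by $V^{-1/2}$.

Fix $Y'$ and $Y''$, and write $w_y$ for $w^-$. Since $W^-$ is convex in $y$, the set $\{W^-\le T\}$ is an interval. Let $[y_1,y_2]$ be any compact subinterval, and consider

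$$\int_{y_1}^{y_2}w_y(\theta)\,\chi\big((1+\rho(\theta))y+Y'+Y''(\theta)-2x\big)\,dy.$$

If $\rho(\theta)\ge-\frac12$, use $w_y\le w_{y_1}+w_{y_2}$ and $\int\chi=\pi/\delta$. If $\rho(\theta)<-\frac12$, use $\chi\le1$ and $w_y\le w_{y_1}e^{-(y-y_1)/2}$. In both cases the integral is at most $C(w_{y_1}(\theta)+w_{y_2}(\theta))$. Its average over $\theta$ is at most $2CT$, which proves (10).

Markov's inequality now gives $\Pr[N>\lambda]\le1/T+CT/(\lambda\sqrt V)$. Choosing $T=(\lambda\sqrt V)^{1/2}$ and integrating over $\lambda$ yields $\mathbb EN^s\le CV^{-s/2}/(1-2s)$.

In either case, (5) and (9) give $\Pr[\mathcal A]\le C\eta^s/(1-2s)$. Take $s=\frac12-\delta/\ln(e/\eta)$. □

### B. Proof of Theorem 1(i) and Lemma 1

*Bounds on the noise.* Put

$$\sigma^2=\|\xi\|^2/n,\qquad S(\omega)=\max_{l\le n}\Big|\sum_{t\le l}\xi_te^{i\omega t}\Big|.$$

With $\|p\|_{C^1}=\|p\|_\infty+\|p'\|_\infty$, summation by parts gives

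$$\Big|\sum_tp(t/n)\xi_te^{i\omega t}\Big|\le\|p\|_{C^1}S(\omega).\tag{11}$$

It also bounds $S(\omega)$ by $1+\pi$ times its value at the nearest Fourier frequency. By the maximal Hoeffding inequality, $\Pr[S(\omega)>y\|\xi\|]\le4e^{-y^2/4}$.

Let $E_n$ be the set of frequencies within $\ln^2n/n$ of $\{0,\pi,\pm\omega_1,\dots,\pm\omega_K\}$. Union bounds give, with probability tending to one,

$$\max_\omega S(\omega)\le C\sigma\sqrt{n\ln n},\qquad\max_{\omega\in E_n}S(\omega)\le C\sigma\sqrt{n\ln\ln n}.\tag{12}$$

For each fixed complex $p\in C^1[0,1]$, Proposition 1 gives

$$\max_\omega\Big|\sum_tp(t/n)\xi_te^{i\omega t}\Big|\le(\|p\|_\infty+o_P(1))\,\sigma\sqrt{n\ln n}.\tag{13}$$

Every subsequence has a further subsequence along which (N2), (12) and (13) hold almost surely, the last for a countable dense set of $p$. By (11) and (12), the bound (13) then holds for every sequence of functions converging in $C^1$. We fix such a realization and argue deterministically. Our claims concern limits, so we may pass to further subsequences freely. Constants may depend on the subsequence.

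*Grouping the frequencies.* Let $h=h^{(n)}$ be a sum of a bounded number of complex exponentials with real frequencies. Along a subsequence, its frequencies split into groups. Circular distances are $O(1/n)$ within a group, and $n$ times the distance between two groups tends to infinity. Choosing a frequency $\gamma_g$ in each group, we write

$$h_t=\sum_gp_g(t/n)e^{i\gamma_gt}.$$

Here $p_g$ is a sum of $m_g$ exponentials with bounded real frequencies, where $m_g$ is the size of the group.

Each $p_g$ solves a monic linear differential equation of order $m_g$ with bounded constant coefficients. Compactness of the coefficients and of the normalized initial data gives $\|p_g\|_{C^2}\le C\|p_g\|_2$. Riemann sums, with summation by parts for the cross terms, then give

$$\|h\|^2=(1+o(1))\,n\sum_g\|p_g\|_2^2.\tag{14}$$

By (11), (12) and (14),

$$|\langle\xi,h\rangle|\le C\sigma\sqrt{\ln n}\,\|h\|.\tag{15}$$

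The groups with $\gamma_g\in E_n$ contribute only $o(\sigma\sqrt{\ln n})\|h\|$ to this inner product. Summation by parts also shows that if $\omega$ is at distance at least $\Delta$ from all frequencies of $h$, then

$$\Big|\sum_th_te^{-i\omega t}\Big|\le\frac{C\|h\|}{\Delta\sqrt n}.\tag{16}$$

*Proof of Theorem 1(i):* We allow $m=0$ here. Choose a sum $\nu$ of $K+m$ sinusoids with

$$\|\mathbf x-\nu\|^2\le\min\{\|\xi\|^2,\ R_{K+m}+\sigma^2/n\}.$$

Put $h=\nu-\mu$, and group the signed frequencies of $\mu$ and $\nu$ together. Since $\|h\|^2\le2\langle\xi,h\rangle$, (15) gives $\|h\|^2=O(\sigma^2\ln n)$. When $K\ge1$, this is $o(n)$ by (N2). By (14), each of the $2K$ groups containing some $\pm\omega_j$ must therefore contain a frequency of $\nu$.

These groups lie in $E_n$, as does any group equal to its own mirror image. The remaining groups form distinct mirror pairs and contain at most $2m$ frequencies in total. Their sizes thus satisfy $\sum m_g^2\le2m^2$.

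Along a subsequence, each nonzero $p_g/\|p_g\|_2$ converges in $C^1$. By (13) and Proposition 2, a remaining group contributes at most

$$(m_g+o(1))\,\|p_g\|_2\,\sigma\sqrt{n\ln n}$$

to $|\langle\xi,h\rangle|$. The Cauchy–Schwarz inequality and (14) yield

$$\langle\xi,h\rangle\le(m+o(1))\,\sigma\sqrt{2\ln n}\,\|h\|.$$

Since $\|\xi\|^2-\|\mathbf x-\nu\|^2=2\langle\xi,h\rangle-\|h\|^2$, we conclude that

$$n\sigma^2-(2m^2+o(1))\,\sigma^2\ln n\le R_{K+m}\le R_K\le n\sigma^2.\tag{17}$$

Taking logarithms proves the claim. □

*Proof of Lemma 1:* Take $m=1$ above. Then $K$ sinusoids of $\nu$ have frequencies within $O(1/n)$ of the true ones. Let $f$ be the remaining sinusoid, which we may assume nonzero. If its frequency lies in $E_n$, so do all frequencies of $h$, and $G_K=o(\ln n)$.

Otherwise $\|f\|^2=\frac n2A^2(1+O(\ln^{-2}n))$, where $A$ is the amplitude of $f$. From this and (16),

$$\frac{|\langle\xi,f\rangle|}{\|f\|}\le\sigma\sqrt{2M_n}\,(1+O(\ln^{-2}n)),\qquad\frac{|\langle h-f,f\rangle|}{\|f\|}=O(\sigma\ln^{-3/2}n).$$

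Since $M_n=O(\ln n)$, removing $f$ from $\nu$ increases the squared residual by

$$2\langle\xi-(h-f),f\rangle-\|f\|^2\le2\sigma^2(M_n+o(1)).$$

Together with (17), this gives $G_K\le M_n+o(1)$.

Now let $j<K$. Choose $\nu$ of order $j$ with $\|\mathbf x-\nu\|^2\le\min\{\|\mathbf x\|^2,R_j+1\}$. Then $\|\nu\|^2\le2\langle\mathbf x,\nu\rangle$, so $\|\nu\|=O(\sqrt n)$ by (15) and (N2).

Some true sinusoid $f$ has its frequency bounded away from all those of $\nu$. By (15) and (16), $\langle\mathbf x-\nu,f\rangle=\|f\|^2+o(n)$. Adding $f$ to $\nu$ therefore shows that $R_j-R_{j+1}\ge cn$. Hence

$$G_j\ge\frac{cn^2}{n+\|\xi\|^2},$$

and (N2) gives $G_j/\ln n\to\infty$. □

### C. Proofs of the Lower Bounds

*Proof of Theorem 1(ii):* Let $n'=\lfloor\beta n\rfloor$. The periodogram ordinates of the first $n'$ samples, at their Fourier frequencies in $[\pi/4,3\pi/4]$, are i.i.d. exponential. These samples carry at least a fraction $1-\beta^2-o_P(1)$ of the noise energy. Hence one such frequency $\gamma$ satisfies

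$$\Big|\sum_{t\le n'}\xi_te^{i\gamma t}\Big|^2\ge(1-\beta^2-o_P(1))\,\|\xi\|^2\ln n.$$

Let $p_*$ be the polynomial (4). With probability tending to one, the numbers $(p_*(t/n)-m\mathbf 1_{t\le n'})\xi_t$ have sum of squares at most $C\beta^2\|\xi\|^2$, where $C$ depends only on $m$. Applying Proposition 1 to them gives

$$\Big|\sum_tp_*(t/n)\xi_te^{i\gamma t}\Big|\ge(m-C\beta)\,\|\xi\|\sqrt{\ln n}$$

with probability tending to one.

For a suitable phase $\phi$, the left side equals $\langle\xi,h\rangle$ with $h_t=p_*(t/n)\cos(\gamma t+\phi)$. This vector satisfies $\|h\|^2\sim n/2$, and it is a limit of sums of $m$ sinusoids. Adding its best multiple to $\mu$ gives

$$R_{K+m}\le n\sigma^2-2(m^2-C\beta)\,\sigma^2\ln n.$$

By (17) with $m=0$, we have $R_K=n\sigma^2-o_P(\sigma^2\ln n)$. The claim follows. □

*Proof of Theorem 2(ii):* Put

$$x_0=\ln n+\tfrac12\ln\ln n,\qquad y^2=C_n(\alpha)-x_0+6,\qquad J=\lceil y^4\rceil.$$

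Then $y\ge\sqrt6$ and $J$ do not depend on $n$.

Choose $t_0$ and $d$ independently and uniformly from $\{1,\dots,\lfloor n/(J+1)\rfloor\}$, and let $t_j=t_0+jd$. Start with standard white Gaussian noise $g$. Obtain $\xi$ by adding $Ag_j'$ at time $t_j$ for $j=1,\dots,J$, where the $g_j'$ are independent standard Gaussians and $A^2=ny^2/(Jx_0)$. Given $(t_0,d)$, this noise is Gaussian with independent coordinates. It thus suffices to bound the false alarm probability averaged over $(t_0,d)$.

Let $\omega_*$ maximize $|\sum g_te^{i\omega t}|$, and let $\phi_*$ be the argument of the sum there. By (2), the event

$$\mathcal E_1=\Big\{\Big|\sum g_te^{i\omega_*t}\Big|^2\ge nx_0\Big\}$$

has a positive limiting probability.

Fix an integer $l\ge1$. The second bound in (12) applies equally to neighborhoods of the multiples of $2\pi/l$. So, with probability tending to one, $\omega_*$ is farther than $\ln^2n/n$ from all of them. By Weyl's criterion, $(t_0\omega_*-\phi_*,\,d\omega_*)$ is asymptotically uniform on the torus, conditionally on $g$.

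Let $\mathcal E_2$ be the event that these two angles are within $1/(2y)$ and $1/(2Jy)$ of zero, respectively. Its conditional probability tends to $1/(4\pi^2Jy^2)$. On $\mathcal E_2$, every $\cos(t_j\omega_*-\phi_*)$ is at least $1-1/(2y^2)$.

Let $Z$ be the coordinate of $g'$ along the unit vector proportional to these cosines. Given $g$, $t_0$ and $d$, the event

$$\mathcal E_3=\{y\le Z\le y+1,\ \ \|g'\|^2-Z^2\le J\}$$

has probability at least $ce^{-y^2/2}/y$.

On the intersection of the three events,

$$\Big|\sum_t\xi_te^{i\omega_*t}\Big|^2\ge n(x_0+2y^2-1),\qquad\|\xi\|^2\le n\Big(1+\frac{y^2+2+o_P(1)}{x_0}\Big).$$

A sinusoid of unit amplitude and frequency $\omega_*$ has squared norm $\frac n2(1+O(\ln^{-2}n))$. Fitting it gives

$$G_0\ge x_0+y^2-3-o_P(1)=C_n(\alpha)+3-o_P(1).$$

The lower limit of the false alarm probability is therefore at least

$$cy^{-7}e^{-y^2/2}\ge c\sqrt\alpha\,\ln^{-7/2}(1/\alpha).\qquad\square$$
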